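# A Critical Batch Size for Learning with the HSIC-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenfeld and Shalit (2020) learn regression models by mini-batch gradient descent on the Hilbert-Schmidt Independence Criterion (HSIC) between inputs and residuals. Their guarantees leave open whether gradient descent can minimize this loss. We study the question for models that are linear in their parameters, with independent additive noise, an RBF input kernel and a shift-invariant residual loss.

For well-specified models, every residual kernel and noise law has a critical batch size $m^\star$. Up to $m^\star$, the expected loss is monotone along every ray from the true parameter, for all input distributions. Above it, a one-parameter problem has a barrier. Every bounded kernel has $m^\star\le2$, and logarithmic growth is necessary for $m^\star\ge3$. We show that $m^\star=\infty$ exactly when the noise-smoothed kernel is self-decomposable. A kernel of logarithmic growth achieves this, and gives global convergence, under Gaussian, Laplace and exponential noise. For standard Gaussian inputs, RBF kernels and these noise laws, we compute the threshold exactly. For misspecified models with Gaussian noise, approximately minimizing HSIC over a box is NP-hard for every residual kernel except the linear one.

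## 1 Introduction

Suppose that $Y=f^\star(X)+\varepsilon$, with $\varepsilon$ independent of $X$. Mooij et al. (2009) suggested fitting $f^\star$ by making the residual $Y-h(X)$ independent of $X$, as measured by HSIC. Greenfeld and Shalit (2020), henceforth GS, developed this into a method for unsupervised covariate shift. Their results say that zero loss identifies $f^\star$ up to a constant (Corollary 4), and that for bounded kernels the loss can be estimated uniformly over a hypothesis class (Theorem 8). They train by stochastic gradient descent (SGD) on mini-batches (Algorithm 1).

It is natural to ask whether these results extend to the output of the algorithm. GS report that larger batches gave worse models, and they leave this effect and the gradient dynamics of HSIC for future work. We show that the batch size decides whether such an extension is possible.

A toy example shows the mechanism. Take three inputs, of which the input kernel can barely distinguish the first two. Let their residuals be $0$, $t$ and some huge value, and use the residual kernel $e^{-(r-r')^2}$. A batch containing all three inputs has loss nearly proportional to $6+2e^{-t^2}$. Its gradient therefore pushes the first two residuals apart. No batch of size two behaves this way.

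Our contributions are as follows.

1. For well-specified linearly parameterized models, we prove that a critical batch size $m^\star$ exists and that it can take every value $2,3,\dots,\infty$. We characterize the cases $m^\star\ge2$ and $m^\star=\infty$ (Theorem 3).
2. For smooth kernels and fresh batches, we show that SGD can fail above $m^\star$, and that it converges from every start below $m^\star$ under a strict monotonicity condition (Theorem 4). The RBF kernel can fail at batch size three, while the kernel generated by $\log(1+u^2)$ works at all batch sizes for the noise laws used by GS (Corollary 5).
3. We find the exact threshold for ordinary linear regression with standard Gaussian inputs and RBF kernels (Theorem 6).
4. We show that, unless P = NP, the learnability theorem of GS has no polynomial-time counterpart for misspecified linear models, except with the linear residual kernel (Theorem 7).

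## 2 Background and Setup

### 2.1 Kernels

The input kernel is $k(x,x')=e^{-\gamma\|x-x'\|^2}$ on $\mathbb R^p$, with feature map $\phi$. Primes on random variables denote independent copies.

An even function $v$ with $v(0)=0$ is *negative definite* if $\sum_{i,j} c_ic_jv(u_i-u_j)\le0$ whenever $\sum_i c_i=0$. The continuous ones are exactly the functions

$$v(u)=au^2+\int_0^\infty(1-\cos\omega u)\,\Lambda(d\omega),\tag{1}$$

where $a\ge0$ and $\Lambda$ is a measure on $(0,\infty)$ with $\int\min(1,\omega^2)\,d\Lambda<\infty$. The pair $(a,\Lambda)$ is unique (Sato, 1999, Theorem 8.1).

Such a $v$ generates the residual kernel $l(r,r')=v(r)+v(r')-v(r-r')$. HSIC ignores terms that depend on only one argument. Hence a continuous bounded kernel $\psi(r-r')$ gives the same loss as $v=\psi(0)-\psi$. Examples are the RBF kernel $v=1-e^{-\beta u^2}$, the distance kernel $v=|u|$ and the linear kernel $v=u^2$.

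Let $\chi$ be the characteristic function of $\varepsilon$, and assume $\mathbb Ev(\varepsilon-\varepsilon')<\infty$. The *smoothed kernel* is

$$V(u)=\mathbb Ev(u+\varepsilon-\varepsilon')-\mathbb Ev(\varepsilon-\varepsilon')=au^2+\int_0^\infty(1-\cos\omega u)\,\nu(d\omega),$$

where $\nu=|\chi|^2\Lambda$. It is negative definite, and $0\le V\le v$. We exclude the trivial case $V\equiv0$.

### 2.2 The Learning Problem

An *instance* consists of a law for $X$, a bounded feature map $\xi:\mathbb R^p\to\mathbb R^d$ with nonsingular covariance, and a parameter $\theta^\star$. Labels are $Y=\theta^\star\cdot\xi(X)+\varepsilon$, and hypotheses are $h_\theta=\theta\cdot\xi$.

On a batch of $m\ge2$ i.i.d. samples, GS use the loss

$$\widehat L_m(\theta)=\frac{\operatorname{tr}(KHR^\theta H)}{(m-1)^2}.$$

Here $K$ and $R^\theta$ are the kernel matrices of the inputs and the residuals, and $H=I-\frac1m\mathbf 1\mathbf 1^\top$. Write $L_m=\mathbb E\widehat L_m$.

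By SGD we mean $\theta_{n+1}=\theta_n-\alpha_n\nabla\widehat L_m(\theta_n)$, with a fresh batch at each step. The step sizes are positive and deterministic, with $\sum\alpha_n=\infty$ and $\sigma^2:=\sum\alpha_n^2<\infty$.

**Definition 1.** An instance has a *barrier* if $L_m(\theta^\star+te)<L_m(\theta^\star+se)$ for some vector $e$ and some $0<s<t$. A batch size is *safe* for a given kernel and noise law if no instance has a barrier.

When $d=1$, any sufficiently small ridge penalty turns a barrier into a spurious local minimum. Indeed, the penalized loss is coercive and is still lower at $t$ than at $s$.

## 3 The Mini-Batch Objective

Let $Z$ be a centered random vector in a Hilbert space, and let $G$ be a real random variable. For a continuous even function $\rho$ with $\rho(0)=0$, define

$$\begin{aligned}A&=\mathbb E[\langle Z,Z'\rangle\rho(G-G')],\\ B&=\mathbb E\|Z\|^2\cdot\mathbb E\rho(G-G'),\\ S&=\mathbb E[(\|Z\|^2+\|Z'\|^2)\rho(G-G')],\end{aligned}$$

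and

$$Q_m(\rho)=(m-1)S-(m-2)B-(m^2-2m+2)A.\tag{2}$$

**Lemma 2.** *For $m$ independent copies $(Z_i,G_i)$, with sample mean $\bar Z$,*

$$-\mathbb E\sum_{i,j}\langle Z_i-\bar Z,Z_j-\bar Z\rangle\rho(G_i-G_j)=\frac{m-1}{m}\,Q_m(\rho).\tag{3}$$

*Moreover, with $Z=\phi(X)-\mathbb E\phi(X)$ and $G=(\theta^\star-\theta)\cdot\xi(X)$,*

$$L_m(\theta)-L_m(\theta^\star)=\frac{Q_m(V)}{m(m-1)}.\tag{4}$$

*Proof.* The diagonal terms in (3) vanish, and the other $m(m-1)$ terms have equal expectations. Let $T=Z_3+\dots+Z_m$. Then $m(Z_1-\bar Z)=(m-1)Z_1-Z_2-T$, and likewise for $Z_2$. Averaging over $T$ turns $m^2\langle Z_1-\bar Z,Z_2-\bar Z\rangle$ into

$$W=(m^2-2m+2)\langle Z_1,Z_2\rangle-(m-1)(\|Z_1\|^2+\|Z_2\|^2)+(m-2)\mathbb E\|Z\|^2.\tag{5}$$

Since $Q_m(\rho)=-\mathbb E[W\rho(G_1-G_2)]$, this proves (3).

Next, $(HKH)_{ij}=\langle Z_i-\bar Z,Z_j-\bar Z\rangle$ and

$$\operatorname{tr}(KHR^\theta H)=-\sum_{i\ne j}(HKH)_{ij}\,v(G_i-G_j+\varepsilon_i-\varepsilon_j).$$

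Average over the noise, subtract the value at $\theta^\star$, and apply (3). ∎

The two extreme batch sizes are easy to read off. For $m=2$,

$$Q_2(\rho)=S-2A=\mathbb E[\|Z-Z'\|^2\rho(G-G')],$$

so every pair has a nonnegative weight. As $m\to\infty$, the right side of (4) tends to the population criterion

$$\mathrm{HSIC}(X,Y-h(X))=-\mathbb E[\langle Z,Z'\rangle V(G-G')],\qquad G=f^\star(X)-h(X).\tag{6}$$

Here the weights have both signs. Identity (6) follows by averaging $\mathrm{HSIC}=\mathbb E[\langle Z,Z'\rangle\,l(R,R')]$ over the noise, where $R$ is the residual. It does not require a well-specified model.

## 4 Theoretical Results

Proofs are in the appendix.

### 4.1 The Critical Batch Size

**Theorem 3.** *For every residual kernel and noise law of Section 2.1, there is $m^\star\in\{1,2,\dots,\infty\}$, independent of $\gamma$, such that a batch size $m\ge2$ is safe if and only if $m\le m^\star$. For each $m>m^\star$, a barrier occurs on an instance with $p=d=1$ and finitely supported $X$. Furthermore:*

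- *(a) $m^\star\ge2$ if and only if $V$ is nondecreasing on $[0,\infty)$.*
- *(b) If $m^\star\ge3$, then $\liminf_{u\to\infty}v(u)/\log u>0$. In particular, every bounded kernel has $m^\star\le2$.*
- *(c) $m^\star=\infty$ if and only if $\nu(d\omega)=\kappa(\omega)\,d\omega/\omega$ for a nonincreasing function $\kappa$.*
- *(d) Under standard Gaussian noise, every integer $m\ge2$ equals $m^\star$ for some kernel $v(u)=u^2+\lambda(1-e^{-u^2})$ with $\lambda>0$.*

The condition in (c) says that $e^{-V}$ is the characteristic function of a *self-decomposable* law (Sato, 1999, Corollary 15.11).

Part (b) exposes a conflict. The learnability theorem of GS assumes a bounded residual kernel, and boundedness forces barriers at every batch size above two.

### 4.2 Convergence and Failure of SGD

**Theorem 4.** *Assume that $v$ is twice continuously differentiable, with $v'$ and $v''$ bounded.*

- *(i) Suppose that $V'>0$ on $(0,\infty)$, and that $m=2$ or $m<m^\star$. Then, on every instance, $\theta^\star$ is the only stationary point of $L_m$, and SGD converges to it almost surely from every start.*
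- *(ii) Suppose that $m>m^\star$. Then there are an instance with $p=d=1$ and constants $s,C>0$ such that, for every step-size sequence, SGD started at $0$ satisfies*
$$\mathbb P\big(|\theta_n-\theta^\star|\le s\text{ for some }n\big)\le C(\sigma+\sigma^2).$$

Thus, above the threshold, the failure probability tends to one as the steps are scaled down.

Call the noise *regular* if $\varepsilon-\varepsilon'$ is a scale mixture of centered Gaussians. The Gaussian, Laplace and shifted exponential noises in the experiments of GS are all regular.

**Corollary 5.**

- *(i) Under regular noise, the RBF residual kernel has $m^\star=2$, whatever its bandwidth.*
- *(ii) Let $v(u)=\log(1+u^2)$. Suppose that $\mathbb E\log(1+|\varepsilon|)<\infty$ and that $|\chi|$ is nonincreasing on $[0,\infty)$, as it is for regular noise. Then $m^\star=\infty$, and SGD converges almost surely to $\theta^\star$ for every batch size, instance and start.*
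- *(iii) The only kernels with $m^\star=\infty$ for every bounded noise law are the linear ones, $v=au^2$.*

Part (ii) shows that the logarithmic growth required by Theorem 3(b) is sharp. Part (iii) shows that some assumption on the noise is needed.

### 4.3 Gaussian Inputs

Barriers also occur in the most standard regression model.

**Theorem 6.** *Let $X\sim N(0,I_d)$ and $\xi(x)=x$. Use an RBF residual kernel, and let the noise be regular. Let $m_d$ be the largest integer $m\ge2$ with*

$$m^2-2m+2-\frac{2(m-2)^2}{\sqrt{1+3\gamma}}+\frac{(m-2)(m-3)}{\sqrt{1+4\gamma}}\le m\,(1+4\gamma)^{(d-1)/2}.\tag{7}$$

- *(i) If $m\le m_d$, then $\theta^\star$ is the only stationary point of $L_m$, and SGD converges to it almost surely from every start.*
- *(ii) If $m>m_d$, there is $r>0$ such that gradient flow on $L_m$ diverges to infinity whenever $\|\theta_0-\theta^\star\|>r$. From such a start, SGD ever comes within distance $r$ of $\theta^\star$ with probability at most $C(\sigma+\sigma^2)$, where $C$ does not depend on the step sizes.*

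*We have $m_1=2$. For $\gamma=c/d$ with fixed $c>0$, we have $m_d\sim(e^{2c}-1)d/c$ as $d\to\infty$.*

The threshold depends on neither the residual bandwidth nor the choice of regular noise. Along a diverging trajectory, $\operatorname{Var}(f^\star-h_\theta)\to\infty$, yet the population HSIC tends to zero by (6) and dominated convergence.

### 4.4 Lower Bound for Misspecified Models

The learnability theorem of GS does not require $f^\star$ to lie in the class. In that generality, changing the kernel does not help.

**Theorem 7.** *Fix $\gamma>0$, standard Gaussian noise, and a residual kernel with $\Lambda\neq0$. For every $C\ge1$ there is $\epsilon_0>0$ such that the following problem is NP-hard. The input is a finitely supported law of $X$ on $[0,1]$, with values $\xi(x)\in\mathbb R^d$ and $f^\star(x)$ satisfying $\|\xi(x)\|_1\le1$ and $|f^\star(x)|\le1$. The task is to find $\hat\theta\in[-1,1]^d$ with*

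$$\mathrm{HSIC}(X,Y-h_{\hat\theta}(X))\le C\min_{\theta\in[-1,1]^d}\mathrm{HSIC}(X,Y-h_\theta(X))+\epsilon_0.$$

These classes have Rademacher complexity at most $\sqrt{d/n}$ on $n$ samples, so the obstruction is computational. If $\Lambda=0$, then (6) equals $2a\|\mathbb E[ZG]\|^2$, which is a convex quadratic in $\theta$.

## 5 Related Work

The closest work is Mooij et al. (2009) and GS. Mooij et al. (2016, Section 2.2.6) remark that minimizing HSIC over regression functions is nonconvex, with multiple local minima and no guarantee of finding the global one. We know of no earlier global convergence theorem for this loss, or of a batch-size threshold for its landscape.

Statistical limits are better understood. Gretton et al. (2005) showed that the estimator has bias $O(1/m)$, and Lemma 2 computes its expectation exactly in our model. Cribeiro-Ramallo et al. (2026) prove $n^{-1/2}$ minimax lower bounds for estimating HSIC. Unbounded kernels connect HSIC to distance covariance (Sejdinovic et al., 2013).

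Several papers study the optimization of other kernel objectives. Alon et al. (2021) prove that the population maximum mean discrepancy has a benign landscape for several Gaussian families. Arbel et al. (2019) and Kang et al. (2026) give conditions for global convergence of its gradient dynamics. Ruan et al. (2021) show that, in feature selection, the Laplace kernel removes bad stationary points that the Gaussian kernel creates. The idea of repairing a landscape by changing the kernel is thus already present in their work. Controlling the gradient in the direction of the true parameter is a standard technique for nonconvex regression (Mei et al., 2018), and our SGD arguments are classical martingale ones.

## 6 Conclusion

For well-specified linearly parameterized models, the residual kernel and the noise determine exactly which batch sizes are free of barriers. Bounded kernels allow at most two samples per batch. Logarithmic growth is necessary to allow more, and under regular noise it can allow any number. Without well-specification, the problem is NP-hard for every nonlinear residual kernel.

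These results have limits. They assume fixed bandwidths, the SGD statements assume fresh batches, and neural networks are not covered. At the boundary $3\le m=m^\star<\infty$, we prove that there are no barriers, but not that SGD converges. The well-specified failures concern this loss rather than the difficulty of regression, since least squares solves those instances when the noise has finite variance. Finally, we do not claim to explain the particular batch-size experiment of GS: at their values $d=100$ and $\gamma=1$, the threshold in (7) is astronomically large.

## 7 Appendix: Proofs

### 7.1 A Nested Family of Cones

Let $\mathcal C_m$ be the set of continuous even $\rho$ with $\rho(0)=0$ such that $Q_m(\rho)\ge0$ for every finitely supported law of a real pair $(Z,G)$ with $\mathbb EZ=0$. It is a convex cone, closed under dilations and under pointwise convergence to a continuous limit. By (3), it contains every continuous negative definite function.

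Any linear inequality in $A,B,S$ that holds for these laws also holds for bounded $G$ and bounded centered Hilbert-valued $Z$. To see this, round and recenter each coordinate of $Z$ in an orthonormal basis, round $G$, pass to the limit, and sum over coordinates.

**Lemma 8.** *A batch size $m$ is safe if and only if $V(t\,\cdot)-V(s\,\cdot)\in\mathcal C_m$ for all $0<s<t$. Otherwise a barrier occurs with $p=d=1$ and finitely supported $X$. If $V$ is continuously differentiable, the condition is equivalent to $uV'(u)\in\mathcal C_m$.*

*Proof.* Sufficiency follows from (4).

For necessity, take a law with atoms $(z_i,g_i)$ for which $Q_m(V(t\,\cdot)-V(s\,\cdot))<0$. Then $G$ is not constant. By continuity, we may assume that the $z_i$ are distinct. Put $X=\delta Z$ and $\xi(\delta z_i)=g_i$.

We have $k(\delta z,\delta z')=1-\gamma\delta^2(z-z')^2+O(\delta^4)$. So the centered feature vectors of $\delta z_i$ and $\delta z_j$ have inner product $2\gamma\delta^2z_iz_j+O(\delta^4)$. By (4), $L_m(\theta^\star+t)<L_m(\theta^\star+s)$ for small $\delta$.

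For the last claim, let $\rho(u)=uV'(u)$. It is the limit of $(V(tu)-V(u))/(t-1)$ as $t\downarrow1$. Conversely, $V(tu)-V(su)=\int_s^t\rho(wu)\,dw/w$. ∎

**Lemma 9.** *The cone $\mathcal C_2$ consists of the nonnegative $\rho$. Let $M\ge3$ and $\rho\in\mathcal C_M$. Then $\rho\ge0$, and for every finitely supported $G$ and every $u\in\mathbb R$,*

$$(M-2)\,\mathbb E\rho(G-G')\le2(M-1)\,\mathbb E\rho(G-u).\tag{8}$$

*For $2\le m<M$ and $\eta=\frac{M-m}{M-2}$, we have $Q_m(\rho)\ge\eta\,Q_2(\rho)\ge0$. If $m\ge3$, we also have $Q_m(\rho)\ge\eta S/2$.*

*Proof.* Let $(Z,G)$ be uniform on $\{(1,0),(-1,u)\}$. Then $Q_m(\rho)=\frac12(m^2-m+2)\rho(u)$. So every member of every cone is nonnegative. The converse for $m=2$ follows from the formula for $Q_2$.

For (8), use the following mixture. With probability $1-\pi$, draw $G$ from the given law and set $Z=0$. With probability $\pi$, set $G=u$ and let $Z$ be a random sign. Then $A=0$. Dividing $Q_M\ge0$ by $\pi$ and letting $\pi\to0$ gives (8).

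Now take any finitely supported law of $(Z,G)$. Apply (8) with $u$ equal to each atom of $G$, and average with weights $Z^2$. This gives

$$(M-2)B\le(M-1)S.\tag{9}$$

If $A\le0$, then (2) and (9) give

$$Q_m\ge\Big(m-1-\frac{(m-2)(M-1)}{M-2}\Big)S+2|A|=\eta S+2|A|.$$

This is at least $\eta Q_2$, and at least $\eta S/2$.

If $A>0$, put $j=m-2$ and rewrite (2) as $Q_m=Q_2+j(Q_2-B)-j^2A$. Comparing this quadratic in $j$ with its chord on $[0,M-2]$ gives

$$Q_m=\eta Q_2+(1-\eta)Q_M+(m-2)(M-m)A\ge\eta Q_2.$$

For $m\ge3$ the last term is at least $\eta A$, so $Q_m\ge\frac\eta2Q_2+\eta A=\frac\eta2S$. ∎

### 7.2 Proof of Theorem 3

By Lemma 9, $\mathcal C_2\supseteq\mathcal C_3\supseteq\cdots$. Lemma 8 then gives the existence of $m^\star$, its independence of $\gamma$, the one-dimensional instances, and part (a).

**(b)** By (a), $V$ is nondecreasing. The function $\rho(u)=V(2u)-V(u)$ lies in $\mathcal C_3$. It is positive at some $w>0$, since otherwise $V\equiv V(0)=0$ by continuity.

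Apply (8) with $M=3$ and $G$ uniform on $\{0,-w\}$. For $u\ge w$,

$$\rho(w)\le4\big(\rho(u)+\rho(u+w)\big)\le8\big(V(4u)-V(u)\big).$$

Hence $V(4^jw)\ge j\rho(w)/8$ for all $j\ge0$. Monotonicity and $v\ge V$ complete the proof.

**(c)** Since $Q_m/m^2\to-A$, the intersection of all the cones is the set of continuous negative definite functions. So $m^\star=\infty$ if and only if $V(u)-V(cu)$ is negative definite for every $c\in(0,1)$.

Let $\nu_c$ be the image of $\nu$ under $\omega\mapsto c\omega$. By uniqueness in (1), the condition is equivalent to $\nu\ge\nu_c$ for every $c\in(0,1)$.

If $\nu=\kappa\,d\omega/\omega$ with $\kappa$ nonincreasing, then $\nu_c=\kappa(\omega/c)\,d\omega/\omega\le\nu$. Conversely, suppose that $\nu\ge\nu_c$ for all $c$. Let $T(y)=\nu([e^y,\infty))$, which is finite and nonincreasing. For each $h>0$, the increment $T(y)-T(y+h)$ is nonincreasing in $y$. So $T$ is convex, and $\kappa(\omega)=-T'(\log\omega)$ is the required function.

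**(d)** Here $V(u)=u^2+5^{-1/2}\lambda(1-e^{-u^2/5})$. After rescaling $\lambda$, the function $uV'(u)$ is proportional to

$$\rho_\lambda=u^2+\lambda e,\qquad e(u)=u^2e^{-u^2/5}.$$

The set of $\lambda\ge0$ with $\rho_\lambda\in\mathcal C_m$ is a closed interval containing $0$. Let $\lambda_m$ be its supremum. Then $\lambda_2=\infty$. Also $\lambda_3<\infty$, since otherwise $e\in\mathcal C_3$, and $e$ violates (8) as $u\to\infty$.

Fix $m\ge3$, and let $\rho=\rho_{\lambda_{m+1}}\in\mathcal C_{m+1}$. Lemma 9 gives $Q_m(\rho)\ge S(\rho)/(2m-2)$. Since $0\le e\le\rho$, we have $A(e)\le S(\rho)/2$, and $B(e)\le2S(\rho)$ by (9). So $Q_m(e)\ge-C_mS(\rho)$, with $C_m$ depending only on $m$.

Therefore $\rho+\delta e\in\mathcal C_m$ for small $\delta>0$, which means $\lambda_m>\lambda_{m+1}$. For each $m\ge2$, any $\lambda$ strictly between $\lambda_{m+1}$ and $\lambda_m$ has $m^\star=m$. ∎

### 7.3 Proof of Theorem 4

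**Lemma 10.** *Let $v$ be as in Theorem 4, and allow any features with $\mathbb E\|\xi(X)\|^2<\infty$.*

- *(i) If $\langle\nabla L_m(\theta),\theta-\theta^\star\rangle>0$ for all $\theta\ne\theta^\star$, then SGD converges almost surely to $\theta^\star$.*
- *(ii) Suppose that $\|\theta_0-\theta^\star\|>s$, and that $L_m\ge L_m(\theta_0)+\Delta$ on the sphere $\|\theta-\theta^\star\|=s$, where $\Delta>0$. Then SGD ever enters the corresponding closed ball with probability at most $C(\sigma+\sigma^2)$, with $C$ independent of the step sizes.*

*Proof.* The entries of $HKH$ are bounded, as are $v'$ and $v''$. So there are constants $\Gamma$ and $b$ with the following properties. The stochastic gradient $\hat g_n$ has conditional mean $\nabla L_m(\theta_n)$ and conditional second moment at most $\Gamma^2$. Also $\|\nabla L_m\|\le\Gamma$, and $\nabla L_m$ is $b$-Lipschitz.

(i) Put $D_n=\|\theta_n-\theta^\star\|^2$ and $P_n=\langle\nabla L_m(\theta_n),\theta_n-\theta^\star\rangle\ge0$. Then

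$$\mathbb E[D_{n+1}\mid\text{past}]\le D_n-2\alpha_nP_n+\alpha_n^2\Gamma^2.$$

The theorem of Robbins and Siegmund (1971) states that, under such an inequality with a summable last term, almost surely $D_n$ converges and $\sum\alpha_nP_n<\infty$. If the limit were positive, $P_n$ would eventually be bounded away from zero, by compactness. This contradicts $\sum\alpha_n=\infty$.

(ii) Define

$$N_n=\sum_{i<n}\alpha_i\langle\nabla L_m(\theta_i),\nabla L_m(\theta_i)-\hat g_i\rangle,\qquad T=\sum_i\alpha_i^2\|\hat g_i\|^2.$$

Smoothness gives $L_m(\theta_n)\le L_m(\theta_0)+N_n+bT/2$ for all $n$. If an iterate enters the ball, then some step crosses the sphere, and that step has length at most $\sqrt T$. In that event,

$$\Delta\le\sup_n|N_n|+bT/2+\Gamma\sqrt T.$$

The martingale $N_n$ has second moment at most $\Gamma^4\sigma^2$, so $\mathbb E\sup_n|N_n|\le2\Gamma^2\sigma$ by Doob's inequality. Also $\mathbb ET\le\Gamma^2\sigma^2$. Markov's inequality bounds the probability by $(3\Gamma^2\sigma+b\Gamma^2\sigma^2/2)/\Delta$. ∎

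*Proof of Theorem 4.* (i) Let $\rho(u)=uV'(u)$, which is positive for $u\neq0$. By (4),

$$\langle\nabla L_m(\theta),\theta-\theta^\star\rangle=\frac{Q_m(\rho)}{m(m-1)}.$$

If $m<m^\star$, then $\rho\in\mathcal C_{m+1}$, and Lemma 9 gives $Q_m(\rho)\ge Q_2(\rho)/(m-1)$. For $m=2$ this inequality is trivial.

When $\theta\ne\theta^\star$, the variable $G$ is not constant, and $G\ne G'$ implies $\phi(X)\neq\phi(X')$. So $Q_2(\rho)>0$, and Lemma 10(i) applies.

(ii) Take the one-dimensional barrier from Theorem 3. By (4), $L_m$ is an even function of $\theta-\theta^\star$. Choose $\theta^\star=-t$, and apply Lemma 10(ii) with $\theta_0=0$. ∎

### 7.4 Proof of Corollary 5

**(i)** Write $\varepsilon-\varepsilon'=\Sigma N$, with $N$ standard Gaussian and independent of $\Sigma$. Put $\zeta=\beta/(1+2\beta\Sigma^2)$. Gaussian integration gives

$$V(u)=\mathbb E\big[\sqrt{\zeta/\beta}\,(1-e^{-\zeta u^2})\big].\tag{10}$$

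So $V$ is increasing on $[0,\infty)$ and $v$ is bounded. Apply Theorem 3(a) and (b).

**(ii)** We have $\log(1+u^2)=2\int_0^\infty(1-\cos\omega u)e^{-\omega}\,d\omega/\omega$. So $\kappa=2e^{-\omega}|\chi|^2$ is nonincreasing, and $m^\star=\infty$. For $t>1$,

$$V(tu)-V(u)=\int_0^\infty(1-\cos\omega u)\big(\kappa(\omega/t)-\kappa(\omega)\big)\frac{d\omega}\omega.$$

The difference in the integrand is at least $2|\chi(\omega)|^2(e^{-\omega/t}-e^{-\omega})$. Divide by $t-1$ and apply Fatou's lemma. For $u>0$ this gives

$$uV'(u)\ge2\int_0^\infty(1-\cos\omega u)|\chi(\omega)|^2e^{-\omega}\,d\omega>0.$$

Since $v'$ and $v''$ are bounded, Theorem 4(i) applies.

**(iii)** Linear kernels have $\nu=0$, so they satisfy Theorem 3(c). Suppose instead that $\Lambda\ne0$ and that $m^\star=\infty$ for $\varepsilon=0$. Then $\Lambda=\kappa\,d\omega/\omega$, with $\kappa$ nonincreasing and positive on some interval $(0,\omega_0)$.

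Let $\varepsilon$ be uniform on $\{\pm b\}$, with $\pi/b<\omega_0$. The function $\kappa(\omega)\cos^2(b\omega)$ tends to zero at $\pi/(2b)$ and is bounded away from zero near $\pi/b$. So Theorem 3(c) fails for this noise. ∎

### 7.5 Proof of Theorem 6

Identity (4) holds here because $V$ is bounded. Let $t=\|\theta-\theta^\star\|$. By rotation invariance,

$$L_m(\theta)-L_m(\theta^\star)=F(t):=-\frac{\mathbb E[w(U)V(tU)]}{m(m-1)}.$$

Here $U\sim N(0,2)$ is the first coordinate of $X-X'$, and $w(u)=\mathbb E[W\mid U=u]$, with $W$ given by (5) for the pair $X,X'$.

Put $j=m-2$, $\mu(x)=\mathbb Ek(x,X)$ and $\bar k=\mathbb Ek(X,X')$. Expanding the centered inner products gives

$$W=(j^2+2j+2)\,k(X,X')-j^2\big(\mu(X)+\mu(X')\big)+j(j-1)\bar k-m.$$

Given $U=u$, the first coordinates of $X$ and $X'$ have laws $N(\pm u/2,1/2)$. With $q=(1+4\gamma)^{(d-1)/2}$, Gaussian integration yields

$$w(u)=\frac1q\left[(j^2+2j+2)e^{-\gamma u^2}-\frac{2j^2e^{-\gamma u^2/(4+12\gamma)}}{\sqrt{1+3\gamma}}+\frac{j(j-1)}{\sqrt{1+4\gamma}}\right]-m.$$

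So (7) is exactly the condition $w(0)\le0$.

Let $I(b)=\mathbb E[w(U)U^2e^{-bU^2}]$. By (10), there is $c_m>0$ such that

$$t^2F'(t)=-c_m\,\mathbb E\big[(\zeta t^2)^{3/2}I(\zeta t^2)\big].\tag{11}$$

**Case $w(0)\le0$.** As a function of $u^2$, $w$ has a derivative that is negative at $0$ and changes sign at most once. So there is $u_0\in(0,\infty]$ with $w<0$ for $0<|u|<u_0$ and $w\ge0$ for $|u|>u_0$.

If $u_0=\infty$, then $I(b)<0$ for all $b>0$. Otherwise $I(b)<e^{-bu_0^2}I(0)$. Moreover $I(0)=-Q_m(u^2)\le0$, by (3) and the negative definiteness of $u^2$. In both cases (11) gives $F'>0$ on $(0,\infty)$, and Lemma 10(i) applies.

**Case $w(0)>0$.** Let $f$ be the density of $U$. Then

$$b^{3/2}I(b)=\int w(y/\sqrt b)\,f(y/\sqrt b)\,y^2e^{-y^2}\,dy.$$

This is bounded in $b$, and tends to $\frac{\sqrt\pi}2w(0)f(0)>0$ as $b\to\infty$. Dominated convergence in (11) shows that $F'<0$ on some interval $[r,\infty)$. Gradient flow is radial, so it diverges from every start with $t>r$. Lemma 10(ii) gives the claim for SGD.

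**The threshold.** Condition (7) can be written as

$$\alpha j^2+\big(2-(1+4\gamma)^{-1/2}-q\big)j+2(1-q)\le0,$$

where $\alpha=1-2(1+3\gamma)^{-1/2}+(1+4\gamma)^{-1/2}$. By convexity, $1+(1+4\gamma)^{-1/2}\ge2(1+2\gamma)^{-1/2}$, so $\alpha>0$. The inequality holds at $j=0$, and therefore it holds exactly for $2\le m\le m_d$.

For $d=1$, the constant term is zero and the linear coefficient is positive, so $m_1=2$. For $\gamma=c/d$, we have $\alpha\sim\gamma$ and $q\to e^{2c}$. The larger root is then asymptotic to $(e^{2c}-1)/\gamma$. ∎

### 7.6 Proof of Theorem 7

We use the hardness of Max-Cut (Håstad, 2001). There are constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish graphs with a cut containing at least a fraction $c_1$ of the edges from graphs in which every cut contains at most a fraction $c_0$. Decreasing $c_1$ slightly, we may assume that $c_1=b^2$ with $b$ rational.

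For a graph on $d$ vertices with edge set $E$, put

$$q(\theta)=\frac1{|E|}\sum_{ij\in E}\frac{(\theta_i-\theta_j)^2}4.$$

This function is convex and $q(0)=0$. Its range on $[-1,1]^d$ is therefore the interval from $0$ to the maximum cut fraction.

Fix a small rational $\eta>0$, and let $e_1,\dots,e_d$ be the standard basis. Create two clusters of distinct points.

- For each edge $ij$ and each sign, place mass $1/(4|E|)$ at a point of $[0,\eta^6]$, with $\xi=\pm\eta(e_i-e_j)/2$ and $f^\star=0$.
- For each sign, place mass $1/4$ at a point of $[1-\eta^6,1]$, with $\xi=0$ and $f^\star=\pm\eta b$.

Let $J=1$ on the first cluster and $J=-1$ on the second. All $O(\cdot)$ terms below are uniform in the graph and in $\theta\in[-1,1]^d$.

Since $\phi$ is Lipschitz, $\langle Z,Z'\rangle=c_\gamma JJ'+O(\eta^6)$, where $c_\gamma=(1-e^{-\gamma})/2$. Also $|G|\le\eta$ and $\mathbb EJ=\mathbb E[JG]=0$. So the quadratic part of $V$ drops out of the main term in (6), leaving

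$$\mathrm{HSIC}=c_\gamma\int\big|\mathbb E[Je^{\mathrm i\omega G}]\big|^2\,\nu(d\omega)+O(\eta^6).$$

By Taylor's theorem,

$$\mathbb E[Je^{\mathrm i\omega G}]=\frac12\Big(\frac1{|E|}\sum_{ij\in E}\cos\frac{\omega\eta(\theta_i-\theta_j)}2-\cos\omega\eta b\Big)=\frac{\omega^2\eta^2}4\big(c_1-q(\theta)\big)+O(\omega^4\eta^4).$$

The measure $\nu=e^{-\omega^2}\Lambda$ is nonzero and has finite moments of every order at least two. Hence, with $c'=\frac{c_\gamma}{16}\int\omega^4\,d\nu>0$,

$$\mathrm{HSIC}=c'\eta^4\big(c_1-q(\theta)\big)^2+O(\eta^6).$$

Set $\epsilon_0=\eta^6$. If the maximum cut fraction is at least $c_1$, some $\theta$ has $q(\theta)=c_1$, so the minimum is $O(\eta^6)$. Any valid output then satisfies $(c_1-q(\hat\theta))^2=O(C\eta^2)$. For a small enough $\eta$, chosen independently of the graph, this forces $q(\hat\theta)>c_0$.

If the maximum cut fraction is at most $c_0$, then $q(\hat\theta)\le c_0$ for every output. Comparing $q(\hat\theta)$ with $c_0$ therefore decides the gap problem. ∎
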